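# Identifiable Latent Bandits without Invertibility: Learning many-to-one emissions from finitely many instances

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent bandits shorten exploration by using a latent variable model learned from earlier problem instances. Balcıoğlu et al. (2026) identified this model when contexts are a smooth injective function of a noisy latent state, and named invertibility as a key limitation. We replace it by a bound on ambiguity. The emission may be any measurable, possibly random, map under which each context is compatible with at most $N$ latent values in $\mathbb R^n$. We prove that $3N(n+1)+n$ instances with unknown, randomly drawn states almost surely identify the emission up to an affine change of coordinates. Fewer than $N(n+1)$ instances do not suffice in general. For a deterministic emission, a contrastive classifier with $N$ feature heads recovers the entire set-valued inverse. The learned model also identifies the rewards and gives bounded regret on new instances.

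## 1 Introduction

A clinician can try only a few treatments on one patient, so personalized decisions must draw on the records of others. Latent bandits do this through a hidden state that determines each patient's response to treatment (Maillard & Mannor, 2014; Hong et al., 2020). They require a model that links this state to what is observed.

Balcıoğlu, Mwai, Carlsson and Johansson (2026) showed how to learn such a model. Their contexts have the form $g(z_i+\eta)$, where $z_i$ is the state of instance $i$, the noise $\eta$ is Gaussian, and $g$ is smooth and injective. Their main theorem says that a classifier trained to recognize the instance from a context recovers $g^{-1}$ up to an affine map.

Injectivity is easily lost. A marker may be elevated at both ends of a physiological range, a sensor may discard a sign, or a record may omit which instrument was used. The existing proof then fails, because the log-odds between instances are no longer linear in the latent variable.

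**Contributions.** (1) We prove affine identifiability for every emission of bounded ambiguity, and show that a multi-head classifier learns the model (Theorem 3.3). The emission need not be continuous, generic, or injective on any region. (2) We show that our number of instances is optimal within a factor of four (Theorem 3.4). (3) We extend identification of the likelihood to exponential-family sources (Corollary 3.5). (4) We identify the rewards and give an algorithm with bounded regret (Theorems 3.6 and 3.7).

## 2 Problem setup

Instance $i$ has a fixed hidden state $z_i\in\mathbb R^n$. In round $t$ the learner sees a context $X_{i,t}$, chooses an action $A_{i,t}\in[K]$, and receives a reward $R_{i,t}$. Let $\mu_a(z)$ be the mean reward under an intervention with action $a$ in state $z$. The regret of an instance with state $z$ is
$$
\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\Big(\max_a\mu_a(z)-R_t\Big).
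$$

Offline, the learner has records of $I$ instances whose states are unknown. As in Balcıoğlu et al., we work in the limit of infinite data per instance, so each instance's context distribution is available.

> Our aim is to determine how many instances identify the latent variable model when a context does not determine the latent value that produced it.

### 2.1 Additional related work

The theorem of Balcıoğlu et al. descends from time-contrastive learning (Hyvärinen & Morioka, 2016). Related results cover exponential-family sources (Khemakhem et al., 2020) and Gaussian mean shifts (von Kügelgen et al., 2025). All of them assume injective mixing.

Kivva et al. (2022) weaken injectivity for piecewise affine decoders with Gaussian mixture priors. The closest result on many-to-one maps is due to Wu (2026), who identifies non-injective piecewise affine decoders under conditions on their boundaries and parameters. These two works need no instance labels. We use labels and allow arbitrary measurable branches. Kirchhof et al. (2023) treat a different kind of ambiguity, in which posteriors are von Mises–Fisher distributions on a sphere.

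Our proof uses the transcendence theorem of Ax (1971). Applying it through derivations of the real exponential field is an idea of Wilkie. The extremal choice in Lemma B.4 follows the predimension method of Hrushovski and Zilber; see Kirby (2010) for both ideas. Counting parameters against generic experiments goes back at least to Sontag (2002). Here the unknown functions have infinitely many parameters, and the main work is to reduce them to order $Nn$.

## 3 Identifiable latent bandits with many-to-one emissions

We state the assumptions (3.1), identify the latent variable and reward models offline (3.2), and then use them online (3.3).

### 3.1 Assumptions on the data-generating process

**Assumption 3.1 (Identifying assumptions).**

(a) Independently across rounds,
$$
Z_{i,t}=z_i+\eta_{i,t},\qquad \eta_{i,t}\sim\mathcal N(0,\Sigma),\qquad X_{i,t}\sim G(\cdot\mid Z_{i,t}).
$$
The matrix $\Sigma$ is unknown and positive definite. The *emission* $G$ is an unknown Markov kernel into a standard Borel space.

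(b) The emission is *$N$-fold*: there are measurable maps $u_1,\dots,u_N$ such that $Z_{i,t}\in\{u_1(X_{i,t}),\dots,u_N(X_{i,t})\}$ almost surely.

(c) The states $(z_1,\dots,z_I)$ are drawn from a distribution with a Lebesgue density.

(d) The mean rewards are $\mu_a(z)=\theta_a^\top z$, and $R_{i,t}-\mu_{A_{i,t}}(z_i)$ has mean zero given $z_i$ and $A_{i,t}$.

**Which emissions are covered?** Every Borel map $g$ that is at most $N$-to-one outside a null set satisfies (b), by the Lusin–Novikov theorem. For some $N$, this includes every polynomial map and every ReLU, sigmoid or tanh network whose Jacobian has rank $n$ almost everywhere. Indeed, the fibres of such a map are discrete on its regular set, so o-minimality bounds their size uniformly (Wilkie, 1996).

Random emissions are covered too. One example is an unrecorded choice among $N$ injective sensors. Another is an injective $g$ whose latent noise is a mixture of $N$ Gaussians with a common covariance.

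Some restriction is necessary. The indicators of $(0,\infty)$ and of $(-2,-1)\cup(0,\infty)$ are not affinely related, yet each produces every nondegenerate Bernoulli law as the state varies.

Write $P_z$ for the context distribution in state $z$. A *symmetry* is an invertible affine map $\tau$ with $P_{\tau z}=P_z$ for all $z$, and $\Gamma$ denotes the group of symmetries. For example, $g(u)=|u|$ has the symmetry $z\mapsto-z$. Contexts cannot distinguish $z$ from $\tau z$, even when the model is known.

### 3.2 Offline stage: Identifying the latent variable model

We give the classifier $N$ feature heads $f_j(x)\in\mathbb R^n$ with log-weights $\alpha_j(x)\in\mathbb R$. With $C$ denoting the instance label, set
$$
\hat p(C=i\mid x)\propto e^{b_i}S_x(w_i),\qquad S_x(w)=\sum_{j=1}^N e^{\alpha_j(x)+f_j(x)^\top w}. \tag{1}
$$
This head is related to the mixture of softmaxes of Yang et al. (2018). For $N=1$ it is the mean-contrastive classifier of Balcıoğlu et al.

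Fix positive class probabilities $p_i$. A classifier is *optimal* if it maximizes
$$
\sum_{i=1}^I p_i\,\mathbb E[\log\hat p(C=i\mid X)\mid C=i]
$$
over all measurable $\alpha_j,f_j$ and all $w_i\in\mathbb R^n$, $b_i\in\mathbb R$. Its *learned likelihood* is
$$
\hat L_x(w)=\frac{S_x(w)/S_x(w_1)}{\mathbb E[S_X(w)/S_X(w_1)\mid C=1]}. \tag{2}
$$

**Assumption 3.2 (Viable learning task).** The numbers $n$ and $N$ are known, and $I\ge 3N(n+1)+n$.

**Theorem 3.3 (Identifiability of many-to-one emissions).** *Under Assumptions 3.1(a)–(c) and 3.2, the following hold with probability one over the states.*

*(a) Every optimal classifier has an invertible affine map $\Psi$ such that $w_i\in\Psi(\Gamma z_i)$ for all $i$, and*
$$
\hat L_x(\Psi z)=\frac{dP_z}{dP_{z_1}}(x)\qquad\text{for almost every }x\text{ and all }z\in\mathbb R^n. \tag{3}
$$

*(b) Suppose another $N$-fold model $(\tilde G,\tilde\Sigma)$ on $\mathbb R^n$, with arbitrary states $\tilde z_i$, produces the same $I$ context distributions. Then an invertible affine map $\Psi$ satisfies*
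$$
\tilde G(\cdot\mid\Psi u)=G(\cdot\mid u)\qquad\text{for almost every }u.
$$
*It carries $\mathcal N(z,\Sigma)$ to $\mathcal N(\Psi z,\tilde\Sigma)$, and $\tilde z_i\in\Psi(\Gamma z_i)$.*

*(c) Suppose the emission is a deterministic map $g$, and $N$ is the least number for which it is $N$-fold. After removal of a null set from the domain of $g$, every optimal classifier satisfies*
$$
\{Bf_1(x)+b,\dots,Bf_N(x)+b\}=g^{-1}(x)\qquad\text{for almost every }x,
$$
*for a constant invertible matrix $B$ and a constant vector $b$.*

The proof is in Appendix B. The exceptional null set of states depends on the true model, but not on the classifier or the competing model. Parts (a) and (b) require only an upper bound $N$ on the ambiguity.

For $N=1$, part (c) is the conclusion of Balcıoğlu et al. In that case their linear argument is more economical, since it needs only $n+1$ affinely independent states. The next result shows that the count must grow linearly in $N$.

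**Theorem 3.4 (Necessary number of instances).** *For all $n,N\ge1$ there is an $N$-fold emission $G$, with $\Sigma=\mathbb I$, that has the following property. For every $I<N(n+1)$ and all states $z_1,\dots,z_I$, some $N$-fold emission $\tilde G$ produces the same context distributions at these states but is not affinely related to $G$ as in Theorem 3.3(b).*

The argument for Theorem 3.3(a) also applies beyond mean shifts.

**Corollary 3.5 (Exponential-family sources).** *Let the emission be $N$-fold, and let $Z_{i,t}$ have density proportional to $h(u)e^{\lambda_i^\top\mathsf T(u)}$, where $h$ is a probability density and $\mathsf T(u)\in\mathbb R^{n'}$. Assume that the law of $\mathsf T$ under $h$ gives no mass to affine hyperplanes, that $(\lambda_i)$ has a joint density, and that $I\ge3N(n'+1)+n'$. Then, almost surely, every optimal classifier with heads in $\mathbb R^{n'}$ satisfies (3), with natural parameters in place of states.*

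This includes variance-modulated Gaussian sources, and Gaussian sources whose means and covariances both vary between instances.

#### 3.2.1 Identifiability of the reward model

For decisions based on contexts, states that look alike should respond alike. We call the rewards *invariant* if $\mu_a\circ\tau=\mu_a$ for all $a$ and all $\tau\in\Gamma$. This is automatic when $\Gamma$ is trivial.

**Theorem 3.6.** *Let Assumptions 3.1 and 3.2 hold with invariant rewards. Suppose each action has positive probability in at least $n+1$ instances. Given an optimal classifier, let $\hat\mu_a$ be the population least-squares affine fit of the rewards of action $a$ on the vectors $w_i$. Almost surely, $\hat\mu_a(\Psi z)=\mu_a(z)$ for all $a$ and $z$.*

The proof is in Appendix C.

### 3.3 Online stage: Decision making

Averaging features is no longer appropriate, because we do not know which head is correct in a given round. We use the learned likelihood instead.

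**Algorithm 1 (Likelihood greedy).** Offline, compute $\hat L$ and $\hat\mu_a$. Then, in round $t$ of a new instance:

1. Observe $x_t$.
2. Choose $\hat w_t$ to maximize $\sum_{s\le t}\log\hat L_{x_s}(w)$ over the grid $\mathcal G_t=t^{-1}\mathbb Z^n\cap[-t,t]^n$.
3. Play an action maximizing $\hat\mu_a(\hat w_t)$.

**Theorem 3.7.** *Under the conditions of Theorem 3.6, Algorithm 1 satisfies $\sup_T\mathrm{Reg}_T<\infty$ for Lebesgue-almost every state of the new instance.*

The proof is in Appendix D. The new state may lie outside the support of the training states.

## 4 Conclusion

Latent bandit models remain identifiable when invertibility is replaced by bounded ambiguity. The number of instances needed for the class of $N$-fold emissions lies between $N(n+1)$ and $3N(n+1)+n$.

The exact threshold remains open, and for $N\ge2$ our lower bound uses a random emission. Our results concern population optima and give no offline sample complexity. They also leave open emissions with infinitely many candidates per context, such as those with unknown continuous measurement noise.

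## Appendix A. Notation

After a linear change of latent coordinates in each model, we assume $\Sigma=\mathbb I$. We write $\gamma$ for the standard Gaussian density.

An *$N$-sum* is a function $M(z)=\sum_{j=1}^Nc_je^{u_j^\top z}$ with all $c_j>0$. Its exponents $u_j\in\mathbb R^n$ may repeat. We also regard $M$ as the tuple of its $N(n+1)$ parameters. The exponents of a second $N$-sum $S$ are denoted $f_j$. An *exponential sum* may have any finite number of terms and coefficients of either sign.

## Appendix B. Identifiability of the latent variable model

### B.1 The likelihood of an $N$-fold emission

Let $m_x$ be the conditional law of the latent value $Z$ given $X=x$, in state $z=0$.

**Lemma B.1.** *The maps $u_j$ can be chosen so that $m_x=\sum_jc_j(x)\delta_{u_j(x)}$ with all $c_j(x)>0$. Each $u_j(X)$ then has a density, and*
$$
L_x(z):=\frac{dP_z}{dP_0}(x)=e^{-|z|^2/2}M_x(z),\qquad M_x(z)=\sum_{j=1}^Nc_j(x)e^{u_j(x)^\top z}.
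$$

*Proof.* By Assumption 3.1(b), $m_x$ is carried by the $N$ candidates. Replace each candidate of mass zero by the first candidate of positive mass, and split masses equally among repetitions.

If $E\subset\mathbb R^n$ is null, then
$$
0=\int m_x(E)\,dP_0\ge\int c_j(x)\mathbf 1\{u_j(x)\in E\}\,dP_0.
$$
So $u_j(X)$ has a density. Finally, $dP_z/dP_0$ is the conditional expectation of $\gamma(Z-z)/\gamma(Z)$ given $X$. ∎

In particular, all the $P_z$ have the same null sets.

**Lemma B.2.** *Suppose two $N$-fold models satisfy $\tilde P_{\Psi z}=P_z$ for all $z$, with $\Psi$ invertible and affine. Then $\Psi$ is an isometry, and $\tilde G(\cdot\mid\Psi u)=G(\cdot\mid u)$ for almost every $u$. Moreover, $|\Gamma|\le N$.*

*Proof.* For almost every $x$, we have $\tilde L_x(\Psi z)/\tilde L_x(\Psi0)=L_x(z)$ for all rational $z$, and hence for all $z$. The logarithm of an $N$-sum is $O(1+|z|)$. Therefore $|\Psi z|^2-|z|^2=O(1+|z|)$, so $\Psi$ is an isometry.

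It follows that, for each event $E$, the bounded function $u\mapsto\tilde G(E\mid\Psi u)-G(E\mid u)$ has zero convolution with $\gamma$. It thus vanishes almost everywhere. A countable generating algebra of events gives equality of the kernels.

Applied to $\tau\in\Gamma$, this shows that $\tau Z\in\{u_1(X),\dots,u_N(X)\}$ almost surely. Distinct affine maps differ almost everywhere, so there cannot be $N+1$ symmetries. ∎

### B.2 Definability and Ax's theorem

"Definable over $E$" means first-order definable in $(\mathbb R,+,\cdot,<,\exp)$ with parameters from a countable set $E$. This structure is o-minimal (Wilkie, 1996). We use the following standard consequences (van den Dries, 1998; Pillay, 1988).

**(F1)** The numbers definable over $E$ form a field $\operatorname{dcl}(E)$ that is closed under $\exp$. The operator $\operatorname{dcl}$ is a pregeometry, and its rank satisfies
$$
\dim(y,y'/E)=\dim(y/E,y')+\dim(y'/E).
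$$
Thus rank is subadditive, and adding $q$ parameters lowers it by at most $q$. We call $y\in\mathbb R^p$ *generic over $E$* if $\dim(y/E)=p$.

**(F2)** Definable sets are Borel, and those with empty interior are null. A point is generic over $E$ exactly when it lies in no $E$-definable set with empty interior. If $y$ is generic, every $E$-definable set containing $y$ contains a neighbourhood of $y$, and every $E$-definable function is $C^1$ near $y$.

**(F3)** Consequently, two $E$-definable real-analytic functions on $\mathbb R^p$ that agree at a generic point agree everywhere.

**Theorem B.3 (Ax, 1971, Theorem 3).** *Let a field of characteristic zero carry a set of derivations with common field of constants $F$. Let $y_1,\dots,y_q$ be $\mathbb Q$-linearly independent modulo $F$. Let $e_1,\dots,e_q$ be nonzero, with $\partial e_j=e_j\partial y_j$ for every derivation $\partial$ in the set. Then*
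$$
\operatorname{trdeg}_FF(y,e)\ge q+\operatorname{rank}(\partial y_j).
$$

The next lemma uses this theorem to match the individual terms of two sums that agree at one point.

**Lemma B.4 (Matching terms).** *Let $F=\operatorname{dcl}(F)$, $z,w\in\mathbb R^n$ and $\beta\in\mathbb R$. Let $V\subset\mathbb R$ be the $F$-span of $1$, $\beta$ and the coordinates of $z$ and $w$. There is a finite-dimensional $\mathbb Q$-subspace $W\subset V$ with the following property. Whenever $N$-sums $M,S$ with parameters in $F$ satisfy $M(z)=e^\beta S(w)$, the sets*
$$
\{u_j^\top z:j\le N\}\quad\text{and}\quad\{\beta+f_j^\top w:j\le N\}
$$
*have the same image in $V/(F+W)$.*

*Proof.* Let $t$ be a maximal subtuple of $(z,w,\beta)$ that is generic over $F$. Every element of $\operatorname{dcl}(F,t)$ has the form $h(t)$ with $h$ definable over $F$. By (F2), the maps $h(t)\mapsto\partial_sh(t)$ are well-defined derivations of this field, and they satisfy $\partial_se^y=e^y\partial_sy$. If all of them vanish at $h(t)$, then $h$ is constant near $t$, and evaluation at a rational point gives $h(t)\in F$. Their field of constants is therefore $F$.

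Put $F_1=F(z,w,\beta)$. This field contains $V$ and has transcendence degree at most $2n+1$ over $F$. For every finite-dimensional $\mathbb Q$-subspace $W\subset V$ with $W\cap F=0$, Theorem B.3 gives
$$
\dim_{\mathbb Q}W-\operatorname{trdeg}_{F_1}F_1(e^W)\le2n+1.
$$
Choose $W$ to maximize the left side. If $y_1,\dots,y_q\in V$ are $\mathbb Q$-independent modulo $F+W$, then $e^{y_1},\dots,e^{y_q}$ are algebraically independent over $F_1(e^W)$. Otherwise, adjoining the $y_j$ to $W$ would increase the left side.

The $2N$ numbers in the statement generate a free abelian subgroup of $V/(F+W)$. Let $y_1,\dots,y_q$ represent a basis of it. Each term of $M(z)$ and of $e^\beta S(w)$ is a Laurent monomial in $e^{y_1},\dots,e^{y_q}$ times a positive element of $F_1(e^W)$. Positive coefficients cannot cancel, so the same monomials occur on both sides. ∎

The following lemma will let a few instances determine a solution for all of them.

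**Lemma B.5 (Few constraints define a solution).** *Let $Y_1,\dots,Y_I\subset\mathbb R^p$ have a common point, with $Y_i$ definable over $E\cup D_i$. Then there is $J\subset[I]$, with $|J|\le p$, such that some common point is definable over $E_J=E\cup\bigcup_{i\in J}D_i$.*

*Proof.* Fix a common point $y$. Starting from $J=\emptyset$, add an index whenever doing so lowers $\dim(y/E_J)$. This stops after at most $p$ additions.

Write $y=h(t)$, where $t$ is a maximal subtuple of $y$ generic over $E_J$ and $h$ is $E_J$-definable. By the stopping rule, $t$ remains generic over $E_J\cup D_i$ for each $i$. By (F2), $h(t')\in\bigcap_iY_i$ for all $t'$ near $t$. Take $t'$ rational. ∎

### B.3 Rigidity of random exponential sums

Fix a probability measure $\mathbb P$ on $N$-sums such that **each exponent $u_j$ lies in any given affine hyperplane with probability zero**. Let $\mathbf M=(M_1,M_2,\dots)$ be an i.i.d. sequence from $\mathbb P$, with exponents $u_{lj}$.

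Call a tuple $\mathbf z$ of states *admissible* if it is generic over almost every $\mathbf M$. For fixed $\mathbf M$, the non-generic tuples form a countable union of null sets. Non-genericity is also a Borel condition on $(\mathbf z,\mathbf M)$, being a countable union of definable conditions. By Fubini's theorem, almost every $\mathbf z$ is admissible.

For admissible $\mathbf z$ and any finite parameter set $D$, almost every $\mathbf M$ has three properties.

- **(T1)** The tuple $\mathbf z$ is generic over $(\mathbf M,M)$ for $\mathbb P$-almost every $M$.
- **(T2)** Every set that is definable over $(D,M_1,\dots,M_{l-1})$ and contains $M_l$ has positive probability.
- **(T3)** Every $D$-definable set of positive probability contains infinitely many $M_l$.

These follow from independence, Fubini's theorem and the countability of formulas. We will also use that any finitely many elements of $\operatorname{dcl}(D,\mathbf M)$ are definable over $(D,M_1,\dots,M_{l-1})$ for all large $l$.

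**Lemma B.6 (One generic state).** *Let $\mathbf M$ satisfy (T2), and let $F$ be definably closed with $\mathbf M\subset F\subset\operatorname{dcl}(D,\mathbf M)$. Let $z\in\mathbb R^n$ be generic over $F$. Suppose that, for some $w$ and $\beta$,*
$$
M_l(z)=e^\beta S_l(w)
$$
*for infinitely many $l$, where the $S_l$ are $N$-sums with parameters in $F$. Then $w=\Psi z$ for an invertible affine map $\Psi$ with coefficients in $F$.*

*Proof.* Take $V$ and $W$ from Lemma B.4. Suppose some coordinate of $z$ lies outside the $F$-span of $1$ and the coordinates of $w$. Choose an $F$-linear map $\pi:V\to F$ that vanishes on this span and has $y:=\pi(z)\ne0$, where $\pi$ acts coordinatewise.

Lemma B.4 gives $u_{l1}^\top y\in\pi(\beta)+\pi(W)$ for infinitely many $l$. For large $l$, the vector $y$ and every element of $\pi(\beta)+\pi(W)$ are definable over $(D,M_1,\dots,M_{l-1})$. By (T2), $u_1$ then lies in some hyperplane with positive probability, a contradiction.

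Hence $z$ is an affine function of $w$ with coefficients in $F$. If its matrix were singular, a nonzero $F$-linear combination of the coordinates of $z$ would lie in $F$. This would contradict genericity. ∎

**Proposition B.7 (Rigidity).** *Let $I\ge3N(n+1)+n$, and let $\mathbf z=(z_1,\dots,z_I)$ be admissible. Fix arbitrary $w_i\in\mathbb R^n$ and $\beta_i\in\mathbb R$. Suppose that, for almost every $M$, the system*
$$
M(z_i)=e^{\beta_i}S(w_i),\qquad i\in[I], \tag{4}
$$
*has an $N$-sum solution $S$. Then there are invertible affine maps $\Psi,\tau_1,\dots,\tau_I$ with $w_i=\Psi\tau_iz_i$, and positive functions $\varphi,\psi_1,\dots,\psi_I$, such that for almost every $M$ and every solution $S$,*
$$
S\circ\Psi=\varphi M,\qquad M\circ\tau_i=\psi_iM.
$$

*Proof.* Steps 1–4 find one state that is generic over infinitely many solutions. Steps 5 and 6 extend the resulting affine relation to all states and almost all $M$.

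**Step 1: Counting the coordinates already matched.** Call $s\in\{0,\dots,n\}$ *attained* if there are

- matrices $H,Q\in\mathbb R^{s\times n}$, where $H$ contains an $s\times s$ identity submatrix,
- a map $\sigma:[N]\to[N]$, and
- vectors $v_1,\dots,v_N\in\mathbb R^s$,

such that, with positive probability, (4) has a solution satisfying
$$
Qf_j=Hu_{\sigma(j)}+v_j,\qquad j\in[N]. \tag{5}
$$
The matrix $Q$ must have rank $s$. Otherwise (5) would confine $u_{\sigma(1)}$ to a hyperplane.

The value $0$ is attained. Let $s$ be the largest attained value below $n$, and put $k=n-s\ge1$. Complete $Q$ to an invertible matrix $\bar Q$, and replace $(f_j,w_i)$ by $(\bar Qf_j,\bar Q^{-\top}w_i)$. This affects neither the hypothesis nor the conclusion.

Now (5) prescribes the first $s$ coordinates of each $f_j$, so $S$ has $N(k+1)$ free parameters. Let $\xi$ list the $sk$ entries of $H$ outside its identity submatrix and the $sN$ entries of the $v_j$.

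**Step 2: Defining solutions from a few instances.** Let $D$ consist of $\xi$ and all the $z_i,w_i,\beta_i$. Choose $\mathbf M$ satisfying (T1)–(T3). By (T3), equations (4) and (5) are solvable for infinitely many $M_l$.

For each such $l$, apply Lemma B.5 to the free parameters, with $E=(M_l,\xi)$ and $D_i=(z_i,w_i,\beta_i)$. One set $J$, with $|J|\le N(k+1)$, occurs for an infinite set $\mathcal L$ of indices. Thus every $l\in\mathcal L$ has a solution $S_l$ of (4) with parameters in
$$
F=\operatorname{dcl}\big(\mathbf M,\ \xi,\ (z_i,w_i,\beta_i)_{i\in J}\big).
$$

**Step 3: Some state has rank greater than $s$.** The tuple $\mathbf z$ is generic over $\mathbf M$. By (F1),
$$
\sum_{i\notin J}\dim(z_i/F)\ge n(I-|J|)-s(k+N)-(n+1)|J|.
$$
If every term on the left were at most $s$, then
$$
\begin{aligned}
I&\le|J|+\frac{s(k+N)+(n+1)|J|}{k}\\
&\le N(k+1)+s+sN+2N(n+1)\\
&=3N(n+1)+s.
\end{aligned}
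$$
This is impossible because $s<n$. So $\dim(z_{i_0}/F)\ge s+1$ for some $i_0$.

**Step 4: Matching one more coordinate.** Apply Lemma B.4 to $(z_{i_0},w_{i_0},\beta_{i_0})$. Some $s+1$ coordinates of $z_{i_0}$, together with $1$, are $F$-linearly independent. Choose an $F$-linear map $\pi:V\to F^{s+1}$ that sends $1$ to zero and these coordinates to the standard basis.

Let the columns of $H'$ and $Q'$ be the images under $\pi$ of the coordinates of $z_{i_0}$ and $w_{i_0}$, respectively. For each $l\in\mathcal L$, Lemma B.4 gives a map $\sigma'$ such that the exponents $f_{lj}$ of $S_l$ satisfy
$$
Q'f_{lj}=H'u_{l\sigma'(j)}+v'_j,\qquad v'_j\in\pi(W)-\pi(\beta_{i_0}).
$$
For large $l$, the matrices $H',Q'$ and all possible $v'_j$ are definable over $(D,M_1,\dots,M_{l-1})$. Fix such an $l$. The set of $M$ having a solution with these relations is definable over the same parameters and contains $M_l$. By (T2), it has positive probability.

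Thus $s+1$ is attained. The choice of $s$ forces $s=n-1$, so $z_{i_0}$ is generic over $F$.

**Step 5: Locating every $w_i$.** Lemma B.6 gives $w_{i_0}=\Psi z_{i_0}$, with $\Psi$ invertible, affine and defined over $F$. For $l,l'\in\mathcal L$, the functions $(S_l\circ\Psi)/M_l$ and $(S_{l'}\circ\Psi)/M_{l'}$ agree at $z_{i_0}$. By (F3), they equal one positive function $\varphi$.

Put $z_i'=\Psi^{-1}w_i$. Then (4) reads
$$
M_l(z_i)=e^{\beta_i}\varphi(z_i')\,M_l(z_i'),\qquad l\in\mathcal L.
$$
Apply Lemma B.6 again, now over the smaller field $\operatorname{dcl}(\mathbf M)$ and with $M_l$ in the role of $S_l$. Every $z_i$ is generic over this field. We obtain $z_i'=\tau_iz_i$, where $\tau_i$ is invertible, affine and definable over $\mathbf M$. By (F3), $\tau_{i_0}$ is the identity.

**Step 6: Almost every $M$ and every solution.** Fix $l\in\mathcal L$. Take $M$ as in (T1) and any solution $S$ of (4). Set
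$$
q=\frac{M}{M_l},\qquad\tilde q=\frac{S\circ\Psi}{S_l\circ\Psi}.
$$
Then $q(z_i)=\tilde q(\tau_iz_i)$ for every $i$.

The function $\tilde q$ is a ratio of two $N$-sums, so it has $2N(n+1)<I$ parameters. By (F1), some $z_h$ is generic over $(\mathbf M,M)$ together with these parameters. By (F3), $q=\tilde q\circ\tau_h$.

For every $i$ it follows that $q(z_i)=q(\tau_h^{-1}\tau_iz_i)$. This equation involves only parameters from $(\mathbf M,M)$, over which $z_i$ is generic. Hence
$$
q=q\circ\tau_h^{-1}\tau_i=\tilde q\circ\tau_i\qquad\text{for every }i.
$$
Taking $i=i_0$ gives $q=\tilde q$, that is, $S\circ\Psi=\varphi M$. Then $q=q\circ\tau_i$ gives the other conclusion, with $\psi_i=(M_l\circ\tau_i)/M_l$. ∎

### B.4 Proof of Theorem 3.3 and Corollary 3.5

Let $\mathbb P$ be the law of $M_X$ under $P_0$. It satisfies the hyperplane condition by Lemma B.1. The states are almost surely admissible by Assumption 3.1(c), and we fix such states.

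**Part (a).** The Bayes posterior has the form (1), with $S_x=M_x$, $w_i=z_i$ and $b_i=\log p_i-|z_i|^2/2$. By Gibbs' inequality, every optimal classifier equals it almost everywhere. So there is $\kappa(x)>0$ with
$$
e^{b_i}S_x(w_i)=\kappa(x)\,p_i\,L_x(z_i),\qquad i\in[I].
$$
Thus $S_x/\kappa(x)$ solves (4) for $M_x$, with $\beta_i=b_i+|z_i|^2/2-\log p_i$. Proposition B.7 gives $w_i=\Psi\tau_iz_i$ and
$$
S_x(\Psi z)=\kappa(x)\varphi(z)M_x(z)\qquad\text{for almost every }x\text{ and all }z. \tag{6}
$$

It also shows that $L_x(\tau_iz)/L_x(z)$ does not depend on $x$. Both likelihoods integrate to one, so they are equal and $\tau_i\in\Gamma$. By (6), $S_x(\Psi z)/S_x(w_1)$ equals $L_x(z)/L_x(z_1)$ times a factor independent of $x$. The normalization in (2) removes this factor, which proves (3).

**Part (b).** The competing model supplies an optimal classifier with $S_x=\tilde M_x$ and $w_i=\tilde z_i$. Its learned likelihood at $w$ is $d\tilde P_w/dP_{z_1}$. By (a), $\tilde P_{\Psi z}=P_z$ for all $z$, and $\tilde z_i\in\Psi(\Gamma z_i)$. Lemma B.2 gives the remaining claims.

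**Part (c).** We show that the factor $\varphi$ in (6) is a single exponential.

**Step 1: The weights of translated preimages.** Put $\nu_x(du)=m_x(du)/\gamma(u)$. The measure $P_0(dx)\nu_x(du)$ is the image of Lebesgue measure under $u\mapsto(g(u),u)$.

Fix $v\in\mathbb R^n$. By translation invariance of Lebesgue measure, the map $(x,u)\mapsto(x,u+v)$ carries the restriction of this measure to $\{g(u+v)=x\}$ onto its restriction to $\{g(u-v)=x\}$. Uniqueness of disintegration gives, for almost every $x$,
$$
\nu_x\{u\}=\nu_x\{u+v\}\quad\text{whenever }u\text{ and }u+v\text{ are atoms of }m_x. \tag{7}
$$

We also use that distinct translates of $\gamma$ are linearly independent analytic functions. Any nontrivial linear combination of them therefore has a null zero set.

**Step 2: The factor $\varphi$ is an exponential sum.** Fixing one context in (6) expresses $\varphi$ as a ratio $S_*/M_*$ of $N$-sums. Let $\Lambda$ be the countable group generated by their exponents. Distinct exponentials are linearly independent, so the identity
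$$
S_*M_x=M_*\,(S_x\circ\Psi)/\kappa(x)
$$
holds separately on each $\Lambda$-coset of exponents.

Consider the coset of $u_1(x)$, and let $\Lambda_x=\{v\in\Lambda:m_x\{u_1(x)+v\}>0\}$. This finite set contains $0$. By (7), the function
$$
\varphi(z)\sum_{v\in\Lambda_x}\gamma(u_1(x)+v)\,e^{v^\top z} \tag{8}
$$
is an exponential sum for almost every $x$.

Some finite set $\Lambda'$ equals $\Lambda_x$ with positive probability. Since $u_1(X)$ has a density, the vectors $(\gamma(u_1(x)+v))_{v\in\Lambda'}$ for these $x$ span $\mathbb R^{\Lambda'}$. A finite linear combination of the functions (8) therefore equals $\varphi$. Thus $\varphi(z)=\sum_{v\in Y}a_ve^{v^\top z}$ for a finite set $Y$ and nonzero reals $a_v$.

**Step 3: No terms cancel.** Let $y=u_j(x)+v_0$ with $v_0\in Y$. By (7), the coefficient of $e^{y^\top z}$ in $\varphi M_x$ is
$$
\nu_x\{u_j(x)\}\sum_{v\in Y'}a_v\,\gamma(y-v),
$$
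where $Y'=\{v\in Y:m_x\{y-v\}>0\}$ is nonempty. There are finitely many possible sets $Y'$, and $u_j(X)$ has a density. So all these coefficients are nonzero for almost every $x$.

The exponent set of $\varphi M_x$ is therefore $Y+\operatorname{supp}m_x$, which has at least $|Y|+|\operatorname{supp}m_x|-1$ elements. By (6) it has at most $N$. Minimality of $N$ gives $|\operatorname{supp}m_x|=N$ with positive probability, so $Y$ is a single point $v$.

Write $\Psi z=B^\top z+\Psi0$. Comparing exponents in (6) gives $\{Bf_j(x)-v:j\le N\}=\operatorname{supp}m_x$. This set equals $g^{-1}(x)$ once $g$ is restricted to the conull set $\{u:m_{g(u)}\{u\}>0\}$. ∎

**Proof of Corollary 3.5.** Take the posterior $m_x$ under the density $h$. As in Lemma B.1, the likelihood of $\lambda$ is $\sum_jc_j(x)e^{\lambda^\top\mathsf T(u_j(x))}$ times a factor independent of $x$. The law of $u_j(X)$ is absolutely continuous with respect to $h$, so the exponents satisfy the hyperplane condition. The proof of part (a) now applies in dimension $n'$. ∎

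### B.5 Proof of Theorem 3.4

We hide the latent value among decoys, and then apply a measure-preserving rearrangement in the spirit of Hyvärinen and Pajunen (1999).

**Step 1: The emission.** Given $Z$, draw $c$ uniformly from the open probability simplex on $[N]$, and draw an index $j$ with probability $c_j$. Set $u_j=Z$, and draw the other $N-1$ vectors independently from $\gamma$. Output $x=(c,u_1,\dots,u_N)$.

This emission is $N$-fold, with $m_x=\sum_jc_j\delta_{u_j}$. Each $P_z$ has a smooth positive density on the context space, a manifold of dimension $N(n+1)-1$.

**Step 2: A rearrangement preserving all $I$ laws.** The smooth map $\Phi(x)=(L_x(z_i)/L_x(z_1))_{i=2}^I$ has fewer than $N(n+1)-1$ components. By the constant rank theorem, there is a small coordinate box on which $\Phi$ does not depend on the last coordinate. Choose it where the $u_j$ are distinct, and so small that $x\mapsto m_x$ is injective on it.

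On each segment of the box in the last coordinate, exchange the conditional $P_{z_1}$-quantiles $p$ and $1-p$. Extend this map by the identity outside the box. The resulting measurable involution $\iota$ preserves $P_{z_1}$ and $\Phi$, and therefore every $P_{z_i}$. Let $\tilde G$ output $\iota(X)$. It is $N$-fold and has posterior $m_{\iota(x)}$.

**Step 3: The two emissions are not affinely related.** Suppose $\tilde G(\cdot\mid\Psi u)=G(\cdot\mid u)$ for almost every $u$. Then $\Psi Z$ is almost surely among the vectors listed in $\iota(X)$. Outside the box these are $Z$ and independent continuous decoys. So $\Psi Z=Z$ with positive probability, and $\Psi$ is the identity.

Hence $m_{\iota(x)}=m_x$ almost everywhere. This is false on the box, where $\iota(x)\ne x$ almost everywhere. ∎

## Appendix C. Identifiability of decision-making criteria

**Proof of Theorem 3.6.** Write $w_i=\Psi\tau_iz_i$ with $\tau_i\in\Gamma$. By Assumption 3.1(d) and invariance, the observed mean reward of action $a$ in instance $i$ is
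$$
\mu_a(z_i)=\mu_a(\Psi^{-1}w_i).
$$
So the affine function $\mu_a\circ\Psi^{-1}$ fits these means exactly.

The group $\Gamma$ is finite by Lemma B.2, and the states have a joint density. Almost surely, any $n+1$ of the points $\tau_iz_i$ are therefore affinely independent, for every choice of the $\tau_i$. Hence the affine fit is unique. ∎

## Appendix D. Algorithm 1 has bounded regret

**Proof of Theorem 3.7.** Let the new state $z$ be admissible, which holds for almost every $z$.

**Step 1: The law $P_z$ determines the orbit $\Gamma z$.** Suppose $P_{z'}=P_z$. Then, for a constant $\beta$, we have $M(z)=e^\beta M(z')$ for almost every $M$. Choose a sequence $\mathbf M$ that satisfies (T1) and (T2) with $D=\emptyset$, and whose terms all satisfy this equality.

Lemma B.6 gives $z'=\tau z$, with $\tau$ invertible, affine and definable over $\mathbf M$. By (T1) and (F3), $(M/M_1)\circ\tau=M/M_1$ for almost every $M$. As in the proof of Theorem 3.3(a), this implies $\tau\in\Gamma$.

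**Step 2: Separation from other states.** By continuity and invariance of the rewards, there is $\varepsilon>0$ such that every action optimal at a point within $\varepsilon$ of $\Gamma z$ is optimal at $z$. Put
$$
\rho=\sup\Big\{\int\sqrt{L_x(z')L_x(z)}\,dP_0(x):\operatorname{dist}(z',\Gamma z)\ge\varepsilon\Big\}.
$$
The integral is continuous in $z'$, and by Step 1 it is below one on this closed set. As $|z'|\to\infty$, the functions $x\mapsto\sqrt{L_x(z')}$ tend to zero pointwise and have unit norm in $L^2(P_0)$. They therefore tend weakly to zero, and the integral tends to zero. Thus $0<\rho<1$.

**Step 3: Summing the error probabilities.** By (3), the algorithm maximizes
$$
\ell_t(z')=\prod_{s\le t}\frac{L_{X_s}(z')}{L_{X_s}(z)}
$$
over $\Psi^{-1}\mathcal G_t$. Let $y_t$ be a point of this grid nearest to $z$, so that $|y_t-z|=O(1/t)$. A suboptimal action requires either $\ell_t(y_t)\le\rho^t$, or $\ell_t(z')\ge\rho^t$ at a grid point $z'$ whose distance from $\Gamma z$ is at least $\varepsilon$.

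For each such $z'$, Markov's inequality applied to $\sqrt{\ell_t(z')}$ bounds the probability by $\rho^{t/2}$. Data processing for the $\chi^2$-divergence gives $\mathbb E[1/\ell_t(y_t)]\le e^{t|y_t-z|^2}$. The probability of a suboptimal action in round $t$ is therefore at most
$$
(2t^2+1)^n\rho^{t/2}+\rho^te^{t|y_t-z|^2}.
$$
This is summable in $t$. Multiplying the sum by the largest reward gap at $z$ bounds $\mathrm{Reg}_T$ uniformly in $T$. ∎
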